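# Learning Mixtures of Linear Classifiers: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SpectralMirror algorithm of Sun, Ioannidis and Montanari estimates the span of the parameter vectors in a mixture of linear classifiers with Gaussian features. Their main theorem asserts an error of order $\sqrt{d/n}$, on all but one direction of the span, when the feature mean is generic or zero. We give a short proof for generic means, which recovers the whole span and has a stronger tail bound. At mean zero we prove the same bound for almost all mixture weights, and show by example that the statement for all weights is false. Our bound covers every parameter value at which the original conclusion is true.

## 1 Introduction

Spectral methods are a standard way to fit mixture models without maximizing a non-convex likelihood. For mixtures of linear classifiers they face an obstacle. If the features are centered, the regression function is odd, so the label-weighted second moment vanishes.

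Sun, Ioannidis and Montanari (2014), hereafter SIM, remove this symmetry by flipping the labels on one side of a hyperplane. Its normal is an estimate of the least squares direction $r$. From $n$ samples in $\mathbb R^d$, their algorithm returns an estimate $\hat U$ of the span $U$ of the $k$ parameter vectors. Their Theorem 1 states that, if the feature mean $\mu$ is generic or zero, then for all sufficiently small $\epsilon$,
$$\Pr\big(d_P(P_r^\perp U,\hat U)>\epsilon\big)\le C_1\exp(-C_2n\epsilon^2/d).\tag{1}$$
Here $P_r^\perp$ projects orthogonally to $r$, $d_P$ is the largest principal angle, $C_1$ is absolute, and $C_2>0$ depends on the model.

The original proof has three parts, and we replace each by a shorter argument.

*Concentration.* SIM bound the errors in the mean, the covariance and the mirroring direction separately. They then introduce corrected labels and estimate the measure of spherical wedges. We use one standard matrix inequality and one integral over an interval. This gives the exponent $n\epsilon^2$ directly, whereas their Lemma 3 gives $n\epsilon^4/d$.

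*The population spectrum.* SIM expand each mixture component into four matrices and follow the coefficients through a projection. We only determine the sign of a quadratic form.

*Selection of eigenvectors.* SIM separate the outlying eigenvalues by a spectral gap and apply the Davis–Kahan theorem. We observe that the discarded eigenvalues are always close together, which needs no gap.

The zero-mean clause of (1) cannot be proved as stated, because it has a counterexample with three components. We therefore identify the subspace $U_*\subseteq U$ that the algorithm recovers. Theorem 1 proves the bound for $U_*$ at all parameter values, and shows that $U_*=U$ for generic means, and at mean zero for generic weights. Theorem 2 shows that nothing outside $U_*$ is recovered, and gives the counterexample.

### 1.1 Technical contribution and related work

SpectralMirror modifies the principal Hessian directions (pHd) method of Li (1992), which rests on Stein's identity. For such methods, the delicate question is whether the population matrix has full rank on $U$; see the survey of Bruna and Hsu (2025). Sedghi, Janzamin and Anandkumar (2016) and Chen, De and Vijayaraghavan (2022) recover the individual classifiers by other algorithms. Ioannidis and Montanari (2017) quote the theorem of SIM for standard Gaussian features. We know of no second proof of that theorem, and no earlier correction.

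Three ideas below come from SIM: the formula for $r$ in Lemma 1, the use of concavity in directions orthogonal to $r$, and the use of analyticity to pass from one good mean to almost every mean. We prove what we need of each. Lemma 4 is a residual estimate in the spirit of Davis and Kahan (1970) and of the gap-free bound of Allen-Zhu and Li (2016).

The main new step is the choice of the good mean. SIM take $\mu=0$, where the rank can drop. We move $\mu$ far into the region where all the classifiers agree. There mirroring rarely changes a label, and the population matrix is negative definite on $U$.

The proof of Theorem 1 consists of Section 4 and the short Appendix A. Section 5 and Appendix B are needed only for Theorem 2.

## 2 Problem Formulation

### 2.1 Model

The data are $n\ge2$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R^d\times\{-1,+1\}$ with
$$X\sim\mathcal N(\mu,\Sigma),\qquad \Pr(Y=1\mid X)=\sum_{\ell=1}^kp_\ell f(\langle u_\ell,X\rangle).$$
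The covariance $\Sigma$ is positive definite. The weights $p_\ell$ are positive and sum to one. The profiles $u_1,\dots,u_k$ are linearly independent, and $2\le k<d/2$.

The response $f:\mathbb R\to[0,1]$ is non-decreasing, strictly concave on $[0,\infty)$, and satisfies $f(-s)=1-f(s)$. SIM take $f$ analytic with limits $0$ and $1$; we need only $f\in C^2$. With $g=2f-1$,
$$h(x):=\mathbb E[Y\mid X=x]=\sum_\ell p_\ell\, g(\langle u_\ell,x\rangle).$$
The function $g$ is odd and satisfies
$$|g|\le1,\qquad 0<g'\le g'(0),\qquad s\,g''(s)\le0,\qquad 0<\int|g''|<\infty.\tag{2}$$

### 2.2 Subspace estimation

The target is $U=\operatorname{span}(u_1,\dots,u_k)$. For subspaces $V,V'$, define $d_P(V,V')\in[0,\pi/2]$ by
$$\sin d_P(V,V')=\max_{x\in V,\ \|x\|\le1}\operatorname{dist}(x,V').$$
Shrinking $V$ cannot increase this angle. A property holds for *generic* parameters if it holds outside a Lebesgue null set.

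We make three conventions in reading SIM.

- Their displayed formula for $d_P$ maximizes over both subspaces, and so always equals $\pi$. We use the largest principal angle, as their experiments do.
- They print $k<n/2$, but invoke this condition for the median of $d$ eigenvalues. We read it as $k<d/2$.
- Constants that depend on the model may depend on the weights. Those in their proof do, through $\|r\|$ and the spectral gap.

### 2.3 Technical preliminary

Norms are Euclidean or operator norms. The letter $c$ denotes positive absolute constants, and the constants in $O(\cdot)$ are also absolute. We write $\phi$ and $\phi_d$ for the standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$.

Let $W\sim\mathcal N(0,I)$. Suppose that $F$ has polynomial growth, is locally absolutely continuous along lines parallel to $v$, and satisfies $\mathbb E|\partial_vF(W)|<\infty$. Gaussian integration by parts (Stein, 1981) gives
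$$\mathbb E[\langle v,W\rangle F(W)]=\mathbb E[\partial_vF(W)].\tag{3}$$
Suppose also that $F$ is $C^2$ along these lines, with $\partial_vF$ bounded and $\partial_v^2F(W)$ integrable. Two applications of (3) give
$$\mathbb E\big[F(W)(\langle v,W\rangle^2-\|v\|^2)\big]=\mathbb E[\partial_v^2F(W)].\tag{4}$$

We use two other standard facts. By Weyl's inequality, the ordered eigenvalues of symmetric matrices $A,B$ differ by at most $\|A-B\|$. A real analytic function on a connected open set either vanishes identically or has a null zero set (Mityagin, 2020).

## 3 Subspace Estimation

### 3.1 The SpectralMirror algorithm

Let $\operatorname{av}_1$ denote the average over the first $\lfloor n/2\rfloor$ samples, and $\operatorname{av}_2$ the average over the rest. The algorithm of SIM is as follows.

1. **Pre-processing.** Set $\hat\mu=\operatorname{av}_1X_i$ and $\hat\Sigma=\operatorname{av}_1(X_i-\hat\mu)(X_i-\hat\mu)^T$.
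2. **Mirroring.** Set $\hat r=\hat\Sigma^{-1}\operatorname{av}_1Y_i(X_i-\hat\mu)$. In the second half of the sample, set $Z_i=Y_i\operatorname{sgn}\langle\hat r,X_i\rangle$.
3. **Spectral decomposition.** Form
$$\hat Q=\operatorname{av}_2\,Z_i\,\hat\Sigma^{-1/2}(X_i-\hat\mu)(X_i-\hat\mu)^T\hat\Sigma^{-1/2}.$$
Keep the $k$ eigenvalues of $\hat Q$ furthest from its median eigenvalue. Let $\hat P$ be the orthogonal projector onto the span of their eigenvectors. Return $\hat U=\hat\Sigma^{-1/2}\operatorname{range}(\hat P)$.

Ties may be broken by any rule, and the output is arbitrary if $\hat\Sigma$ is singular. SIM normalize $\hat\Sigma$ by $\lceil n/2\rceil$. This multiplies $\hat\Sigma$, $\hat r$ and $\hat Q$ by positive scalars and does not change $\hat U$.

### 3.2 Main result

Write $W=\Sigma^{-1/2}(X-\mu)$. The population versions of the quantities above are
$$r=\mathbb E[Y\Sigma^{-1}(X-\mu)],\qquad Z=Y\operatorname{sgn}\langle r,X\rangle,\qquad Q=\mathbb E[ZWW^T].$$
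Define
$$a=\mathbb EZ,\qquad M=Q-aI,\qquad U_*=\Sigma^{-1/2}\operatorname{range}(M).$$
Let $\Delta$ be the smallest nonzero singular value of $M$, with $\Delta=1$ if $M=0$. Let $\kappa$ be the condition number of $\Sigma$, and put
$$\rho=\Big(\frac{r^T\Sigma r}{1+\mu^T\Sigma^{-1}\mu}\Big)^{1/2}.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, with $C_2=c\Delta^2\rho^2/\kappa>0$, for all parameter values and all $\epsilon\ge0$,*
$$\Pr\big(d_P(U_*,\hat U)>\epsilon\big)\le\min\{1,e^{4d-C_2n\epsilon^2}\}\le e^4\exp(-C_2n\epsilon^2/d).\tag{5}$$
*Moreover, $U_*=U$ in each of the following cases, the other parameters being arbitrary and fixed:*

*(a) $\mu$ is generic;*

*(b) $\mu=0$ and $\langle u_\ell,\Sigma r\rangle>0$ for all $\ell$;*

*(c) $\mu=0$ and the weight vector $p$ is generic in the simplex.*

*In cases (b) and (c), the equality persists for all sufficiently small $\mu$.*

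Since $r\in U$ by Lemma 1 below, we have $P_r^\perp U\subseteq U$. Thus (5) implies (1) in all three cases, with $C_1=e^4$ and no restriction on $\epsilon$. The next theorem shows that (5) contains every true instance of (1).

**Theorem 2.** *Fix the parameters and let $n\to\infty$. If $x\notin U_*$, then $\operatorname{dist}(x,\hat U)$ does not tend to zero in probability. Consequently, (1) holds if and only if $P_r^\perp U\subseteq U_*$. For every admissible $f$ and every $d\ge7$, this inclusion fails for some mixture with $k=3$, $\mu=0$ and $\Sigma=I$.*

## 4 Proof of Theorem 1

We first reduce to $\Sigma=I$. Replace $X_i$ by $\Sigma^{-1/2}X_i$ and $u_\ell$ by $\Sigma^{1/2}u_\ell$. Then $r$ and $\hat r$ are multiplied by $\Sigma^{1/2}$, while $Z_i$, $M$ and $\rho$ are unchanged. The output is spanned by solutions of the generalized eigenvalue problem
$$\big[\operatorname{av}_2Z_i(X_i-\hat\mu)(X_i-\hat\mu)^T\big]x=\lambda\hat\Sigma x,$$
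and both matrices undergo the same congruence. Hence $\hat U$, like $U$ and $U_*$, is multiplied by $\Sigma^{1/2}$. Undoing this map increases $\sin d_P$ by a factor of at most $\sqrt\kappa$.

From now on $\Sigma=I$, so $X=\mu+W$. Since $|Y|,|Z|\le1$, we have $\rho\le\|r\|\le1$ and $\Delta\le2$.

**Lemma 1.** *We have $r=\sum_\ell\alpha_\ell u_\ell$ with every $\alpha_\ell>0$, and $\operatorname{range}(M)\subseteq U$.*

*Proof.* By (3), $r=\mathbb E\nabla h(X)$, so $\alpha_\ell=p_\ell\,\mathbb Eg'(\langle u_\ell,X\rangle)>0$. In particular, $\mathbb E[Z\mid W]$ depends only on the projection $P_UW$. For $v\perp U$ we have $\mathbb E[(WW^T-I)v\mid P_UW]=0$, so $Mv=0$. As $M$ is symmetric, its range lies in $U$. ∎

In what follows, $\theta=r/\|r\|$ and $T=\langle\theta,W\rangle$.

**Lemma 2.** *Let $0<\eta\le1$. With probability at least $1-\exp(4d-cn\rho^2\eta^2)$, the matrix $\hat\Sigma$ is invertible and*
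$$\|\hat\Sigma^{-1/2}-I\|\le\eta,\qquad\|\hat Q-Q\|\le\eta.$$

*Proof.* Let $\xi_i=(1,W_i)\in\mathbb R^{d+1}$, and let $\delta=c_0\rho\eta$ for a small absolute constant $c_0$. Apply the standard bound of Appendix A to
$$\operatorname{av}_1\xi_i\xi_i^T,\qquad\operatorname{av}_1Y_i\xi_i\xi_i^T,\qquad\hat R:=\operatorname{av}_2Z_i\xi_i\xi_i^T,$$
conditioning on the first half of the sample in the third case. Outside an event of probability $6\cdot9^{d+1}e^{-cn\delta^2}\le e^{4d-cn\delta^2}$, each is within $\delta$ of its (conditional) mean.

The blocks of the first two matrices give $\bar W:=\hat\mu-\mu=O(\delta)$, $\hat\Sigma=I+O(\delta)$, and
$$\hat r=\hat\Sigma^{-1}\big(\operatorname{av}_1Y_iW_i-\bar W\operatorname{av}_1Y_i\big)=r+O(\delta).$$
Next, $\hat Q=L\hat RL^T$, where $L=\hat\Sigma^{-1/2}[-\bar W,\ I]=[0,\ I]+O(\delta)$. The conditional mean of $\hat R$ has norm at most $1$. Therefore
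$$\hat Q=Q(\hat r)+O(\delta),\qquad\text{where } Q(s):=\mathbb E\big[Y\operatorname{sgn}\langle s,X\rangle\,WW^T\big].$$

It remains to compare $Q(\hat r)$ with $Q=Q(r)$, holding $\hat r$ fixed. The vector $\hat r$ is a positive multiple of $\theta+b$, with $b\perp\theta$ and $\|b\|=O(\delta/\|r\|)$. Condition on $W'=W-T\theta$, which determines $\langle b,X\rangle$ and is independent of $T$. The signs of $\langle\theta,X\rangle$ and $\langle\theta+b,X\rangle$ can differ only when $T$ lies in an interval of length $|\langle b,X\rangle|$.

For a unit vector $v$, we have $\langle v,W\rangle^2\le2T^2+2\langle v,W'\rangle^2$. Both $\phi(t)$ and $t^2\phi(t)$ are at most $1/2$. Integrating over the interval and then applying Cauchy–Schwarz gives
$$|v^T(Q(\hat r)-Q)v|\le2\,\mathbb E\big[|\langle b,X\rangle|\,(1+\langle v,W'\rangle^2)\big]\le5\|b\|\sqrt{1+\|\mu\|^2}=O(\delta/\rho).$$
Both errors in the statement are thus $O(c_0\eta)$, and hence at most $\eta$ when $c_0$ is small. ∎

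**Lemma 3.** *In cases (a), (b) and (c), $\operatorname{range}(M)=U$. The set of $(\mu,p)$ for which this equality holds is open.*

*Proof.* By Lemma 1, the equality is equivalent to $D(\mu,p):=\det(u_i^TMu_j)_{i,j\le k}\ne0$.

*A distant mean.* Put $\bar u_\ell=u_\ell/\|u_\ell\|$ and $g_\ell(s)=g(\|u_\ell\|s)$. By linear independence, some $\nu$ satisfies $\langle\bar u_\ell,\nu\rangle=1$ for all $\ell$. Take $\mu=t\nu$ with $t\ge1$, and let $v\in U$ be a unit vector.

Consider first the unmirrored matrix $H=\mathbb E[Y(WW^T-I)]$. By (4) and the oddness of $g_\ell''$,
$$\begin{aligned}v^THv&=\sum_\ell p_\ell\langle\bar u_\ell,v\rangle^2\int g_\ell''(s)\,\phi(s-t)\,ds\\&=2\phi(t)\sum_\ell p_\ell\langle\bar u_\ell,v\rangle^2\int_0^\infty g_\ell''(s)\,e^{-s^2/2}\sinh(ts)\,ds\ \le\ -\gamma\,t^3\phi(t).\end{aligned}$$
The last step uses (2) and $\sinh x\ge x^3/6$. Since the $\bar u_\ell$ span $U$, the constant $\gamma>0$ can be chosen independently of $t$ and $v$.

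By Lemma 1 and the triangle inequality, $\langle r,\mu\rangle=t\sum_\ell\alpha_\ell\|u_\ell\|\ge t\|r\|$. So $Z=Y$ unless $T\le-t$. Since $\mathbb E[\langle v,W\rangle^2\mid T]\le T^2+1$,
$$|v^T(M-H)v|\le2\,\mathbb E\big[(T^2+2)\mathbf 1_{T\le-t}\big]=2t\phi(t)+6\Pr(T\ge t)\le8t\phi(t).$$
Once $\gamma t^2>8$, the matrix $M$ is negative definite on $U$, and so $D(t\nu,p)\ne0$.

*Mean zero.* Assume (b), so that $\langle u_\ell,\theta\rangle>0$ for all $\ell$. For nonzero $v\in U\cap\theta^\perp$, (4) gives
$$v^TMv=\sum_\ell p_\ell\langle u_\ell,v\rangle^2\,\mathbb E\big[g''(\langle u_\ell,W\rangle)\operatorname{sgn}T\big]<0.$$
Indeed, $\mathbb E[\operatorname{sgn}T\mid\langle u_\ell,W\rangle=s]$ has the sign of $s$, so each expectation is negative by (2). In the remaining direction, (3) applied to $|T|\,h(W)$ gives
$$\theta^TM\theta=\mathbb E\big[|T|\,\partial_\theta h(W)\big]=\sum_\ell p_\ell\langle u_\ell,\theta\rangle\,\mathbb E\big[|T|\,g'(\langle u_\ell,W\rangle)\big]>0.$$
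Thus $M$ has $k-1$ negative eigenvalues and one positive eigenvalue. This proves case (b).

Some choice of weights always satisfies (b). The point $z$ of least norm in the convex hull of the profiles has $\langle u_\ell,z\rangle\ge\|z\|^2>0$ for all $\ell$. These inner products stay positive at a nearby point $\sum_\ell\beta_\ell u_\ell$ with all $\beta_\ell>0$. The weights $p_\ell\propto\beta_\ell/\mathbb Eg'(\langle u_\ell,W\rangle)$ make $r$ a positive multiple of that point.

*Analyticity.* We have shown that neither $D(\cdot,p)$ nor $D(0,\cdot)$ vanishes identically. Cases (a) and (c), and openness, follow once $D$ is analytic.

The vector $r=\int h(x)(x-\mu)\phi_d(x-\mu)\,dx$ is analytic in $(\mu,p)$, since it is linear in $p$ and a Gaussian convolution in $\mu$. Fix $\ell$ and a parameter value. By Lemma 1 and $k\ge2$, the vectors $u_\ell$ and $r$ are independent. Take them as the first two rows of a matrix $A(\mu,p)$, and choose constant remaining rows so that $\det A>0$ near this value. After the substitution $y=Ax$, component $\ell$ contributes to $M$ the term
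$$\frac{p_\ell}{\det A}\int g(y_1)\operatorname{sgn}(y_2)\,(ww^T-I)\,\phi_d(w)\,dy,\qquad w=A^{-1}y-\mu.$$
The parameters no longer appear inside $g$ or $\operatorname{sgn}$. On a small complex neighborhood, the integrand is holomorphic in $(\mu,p)$ and bounded by $Ke^{-\|y\|^2/K}$ for some $K$. The integral is therefore analytic. ∎

The last lemma is deterministic.

**Lemma 4.** *If $\|\hat Q-Q\|\le\eta$, then $\|(I-\hat P)M\|\le4\eta$.*

*Proof.* Since $\operatorname{rank}M\le k$, Weyl's inequality puts at least $d-k>d/2$ eigenvalues of $\hat Q$ in $[a-\eta,a+\eta]$. This interval therefore contains the median. The algorithm discards the $d-k$ eigenvalues closest to the median, so all of these are within $2\eta$ of the median and within $3\eta$ of $a$. Hence $\|(I-\hat P)(\hat Q-aI)\|\le3\eta$. Finally, $M$ is within $\eta$ of $\hat Q-aI$. ∎

*Proof of Theorem 1.* Given Lemma 3, only (5) remains, and we may assume $0<\epsilon<\pi/2$. Work on the event of Lemma 2 with $\eta=\Delta\epsilon/(3\pi\sqrt\kappa)\le1$, where $\kappa$ refers to the original covariance.

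A unit vector $x\in U_*$ equals $My$ for some $y$ with $\|y\|\le1/\Delta$. The vector $\hat\Sigma^{-1/2}\hat Px$ belongs to $\hat U$, and by Lemma 4,
$$\|x-\hat\Sigma^{-1/2}\hat Px\|\le\|(I-\hat P)My\|+\|I-\hat\Sigma^{-1/2}\|\le4\eta/\Delta+\eta\le6\eta/\Delta.$$
In the original coordinates, this gives
$$\sin d_P(U_*,\hat U)\le6\eta\sqrt\kappa/\Delta=2\epsilon/\pi\le\sin\epsilon.$$
The first inequality in (5) follows. The second holds because $q\le q^{1/d}$ for $q\in[0,1]$. ∎

## 5 A Counterexample at Mean Zero

Let $d\ge7$, $\mu=0$ and $\Sigma=I$. In the standard basis $(e_j)$, take
$$u_1=\tfrac13(e_1-2e_2-2e_3),\qquad u_2=e_2,\qquad u_3=e_3,\qquad p=\big(\tfrac37,\tfrac27,\tfrac27\big).$$
The profiles have unit length, so $\mathbb Eg'(\langle u_\ell,W\rangle)$ does not depend on $\ell$. Hence $r$ is a positive multiple of $\sum_\ell p_\ell u_\ell=e_1/7$, and $v=e_2-e_3$ belongs to $P_r^\perp U$.

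Write $W^{(j)}$ for the coordinates of $W$. Since $v$ is orthogonal to both $e_1$ and $u_1$, (3) gives
$$Mv=\mathbb E\big[\operatorname{sgn}(W^{(1)})\,\partial_vh(W)\,W\big]=\tfrac27\,\mathbb E\Big[\operatorname{sgn}(W^{(1)})\big(g'(W^{(2)})-g'(W^{(3)})\big)W\Big]=0.$$
The first coordinate vanishes because the difference of the $g'$ terms has mean zero and is independent of $W^{(1)}$. The others vanish because $\mathbb E\operatorname{sgn}W^{(1)}=0$.

Thus $v\perp U_*$, and $P_r^\perp U\not\subseteq U_*$. This proves the last assertion of Theorem 2. Appendix B proves the rest, so (1) fails for this mixture.

The example also locates the gap in the original argument. The proof of Lemma 4 of SIM infers, from the positivity of the $\alpha_\ell$, that each whitened profile has a positive component along the whitened $r$. That is our condition (b), and it does not follow. Here $u_2$ and $u_3$ are orthogonal to $r$.

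## 6 Conclusions

SpectralMirror recovers exactly the subspace $U_*$, with error of order $\sqrt{d/n}$. For generic means this is the whole span of the profiles, including the direction $r$. This agrees with the experiments of SIM, in which $r$ was recovered although their theorem did not guarantee it. At mean zero the same conclusion holds outside a null set of weights, and the exception cannot be removed. It remains open to give useful lower bounds on $\Delta$ in terms of the profiles and weights.

## Appendix A. A Large-Deviation Lemma

The following is the usual net argument for sample covariance matrices.

**Lemma 5.** *Let $(S_i,W_i)$, $i\le m$, be i.i.d. pairs with $|S_i|\le1$ and $W_i\sim\mathcal N(0,I_d)$, where $S_i$ may depend on $W_i$. Let $\xi_i=(1,W_i)$. For $0<\delta\le1$,*
$$\Pr\Big(\Big\|\frac1m\sum_{i=1}^mS_i\xi_i\xi_i^T-\mathbb E[S_1\xi_1\xi_1^T]\Big\|>\delta\Big)\le2\cdot9^{d+1}e^{-cm\delta^2}.$$

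*Proof.* Let $B$ be the symmetric matrix inside the norm. The unit sphere of $\mathbb R^{d+1}$ has a $1/4$-net of at most $9^{d+1}$ points, and $\|B\|\le2\max|x^TBx|$ over this net (Vershynin, 2012, Lemmas 5.2 and 5.4).

For a fixed unit vector $x$, Cauchy–Schwarz gives $|S_i\langle x,\xi_i\rangle^2|\le1+G_i^2$ with $G_i$ standard normal. These variables therefore have sub-exponential norm $O(1)$. For such variables, Bernstein's inequality (ibid., Corollary 5.17) gives $\Pr(|x^TBx|>\delta/2)\le2e^{-cm\delta^2}$. A union bound over the net completes the proof. ∎

## Appendix B. Proof of Theorem 2

As in Section 4, take $\Sigma=I$. Suppose that $x\notin U_*$ but $\operatorname{dist}(x,\hat U)\to0$ in probability. By Lemmas 2 and 4, $\hat Px\to x$ and $\hat PM\to M$ in probability. We show that the sampling noise on $\ker M$ makes this impossible.

*The limiting noise has a density.* Let $m=\lceil n/2\rceil$, and let $\bar Q$ be the conditional mean of $\hat Q$ given the first half of the sample. Write
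$$\Gamma_n:=\sqrt m\,(\hat Q-Q)=G_n+B_n,\qquad G_n=\sqrt m\,(\hat Q-\bar Q).$$
The sequence $\Gamma_n$ is tight by Lemma 2, and $B_n$ depends only on the first half.

Given the first half, $\hat Q$ is an average of $m$ i.i.d. matrices. Almost surely $(\hat\mu,\hat\Sigma,\hat r)\to(\mu,I,r)$. Hence the fourth moments of these matrices stay bounded and, by dominated convergence, their covariance tends to that of $ZWW^T$. By Lyapunov's central limit theorem, the conditional law of $G_n$ tends almost surely to the centered Gaussian law with this covariance.

This law is nondegenerate on the space of symmetric matrices. Indeed, if $A$ is symmetric and $Z\,W^TAW$ is almost surely constant, then so is $(W^TAW)^2$, which forces $A=0$.

Pass to a subsequence along which $(G_n,B_n,\hat P)$ converges in law to $(G,B,P)$. The conditional law of $G_n$ has a deterministic limit, so $G$ is independent of $B$. Hence $\Gamma=G+B$ has a density. Moreover, $P$ is an orthogonal projector of rank $k$, with $Px=x$ and $PM=M$.

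*The contradiction.* Let $\Pi$ be the orthogonal projector onto $\ker M$, and put $v=\Pi x\ne0$. Since $PM=M$, the projector $P$ commutes with $\Pi$, and so $Pv=v$.

The projector $\hat P$ commutes with $\hat Q=aI+M+\Gamma_n/\sqrt m$. Multiplying the commutator by $\Pi$ on both sides removes $M$, and leaves
$$\Pi(\hat P\Gamma_n-\Gamma_n\hat P)\Pi=0.$$
In the limit, $P$ therefore commutes with $N=\Pi\Gamma\Pi$. So the range of $P$ contains $v,Nv,\dots,N^kv$.

These $k+1$ vectors are almost surely independent. Their Gram determinant is a polynomial in $\Gamma$, so it suffices to find one symmetric matrix at which it is nonzero. Since $\dim\ker M\ge d-k\ge k+1$, we can choose orthonormal vectors $v_0=v/\|v\|,v_1,\dots,v_k$ in $\ker M$. The matrix $\sum_{j<k}(v_jv_{j+1}^T+v_{j+1}v_j^T)$ then has this property. This contradicts $\operatorname{rank}P=k$, and proves the first assertion.

If (1) holds, then $\operatorname{dist}(x,\hat U)\to0$ in probability for every $x\in P_r^\perp U$, so $P_r^\perp U\subseteq U_*$. Conversely, this inclusion and (5) imply (1). The last assertion was proved in Section 5. ∎
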